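\documentclass[aps,prx,onecolumn,notitlepage,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Log-linear network reconstruction from nearest neighbor search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy coordinate descent reconstructs a sparse network on $N$ nodes by
repeatedly updating the $\kappa N$ couplings that most improve the objective.
Its cost lies in finding those couplings. Assuming the conjectured running time
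of the NNDescent neighbor search, Peixoto bounded this cost by
$O(\kappa^{3/2}N^{3/2}\log N)$, and obtained log-linear bounds when the best
couplings form a graph with a narrow degree distribution. Under the same
conjecture, we give an algorithm with expected running time
$O(\kappa N\log(N/\kappa))$ on every input. We prove that this is optimal, in
both $N$ and $\kappa$, among methods that use the neighbor search as a black box
at its conjectured cost. As in the earlier work, the time bound does not depend
on the accuracy of the search, while the guarantee of a correct output does. We
weaken that requirement too: if the search finds each nearest neighbor with only
a constant probability, every best coupling can be found with any fixed
confidence within the same time bound, and all of them with high probability in
expected time $O(\kappa N\log^2N)$. For exact search we also give a
deterministic reduction with worst-case time $O(\kappa N\log^3N)$.
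\end{abstract}

\maketitle

\section{Introduction}

The couplings between the parts of a large system often have to be inferred from
observations of its behavior. Standard examples are covariance
selection~\cite{dempster,friedman} and the inverse Ising problem~\cite{nguyen}.
A network on $N$ nodes typically has $O(N)$ nonzero couplings, yet the usual
algorithms examine all $\binom N2$ possibilities, including those with strong
statistical guarantees~\cite{bresler,klivans}. Faster searches are available
when the score of a candidate has additional structure, for instance when it is
an inner product~\cite{dhillon,valiant}.

Peixoto~\cite{peixoto} proposed a subquadratic method that does not depend on
the form of the objective. Each of its iterations updates the $m=\kappa N$ most
promising couplings. These are located with a reduction of Lenhof and
Smid~\cite{lenhof} from the $m$ closest pairs problem to the $k$-nearest
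neighbor (KNN) problem, which is solved in turn by the NNDescent
heuristic~\cite{dong}. NNDescent is conjectured to take time $O(k^2n\log n)$ on
$n$ nodes~\cite{baron1,baron2}. Under this conjecture, the main result of
Ref.~\cite{peixoto} (Theorem~3 there) bounds the time of an iteration by
\begin{equation}\label{eq:old}
  O(\kappa^{3/2}N^{3/2}\log N).
\end{equation}
The analysis gives $O(\kappa^2N\log N)$ if the selected pairs form a regular
graph and $O(\kappa^2N\log^2N)$ if their degrees are geometrically distributed.
For power-law degrees an extra power of $N$ remains.

Here we replace the reduction and obtain, from the same conjecture, the expected
time
\begin{equation}\label{eq:new}
  O\bigl(\kappa N\log(N/\kappa)\bigr)
\end{equation}
for every input (theorem~\ref{thm:main}). The average is over the random choices
of the algorithm only. This improves Eq.~\ref{eq:old} by a factor of at least
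$\sqrt{\kappa N}$, and the regular case by a factor of at least $\kappa$. We
prove a matching lower bound for black-box reductions
(theorem~\ref{thm:lower}). We also give a version whose output is provably
accurate when the neighbor search is usually wrong (theorem~\ref{thm:noisy}),
and a version that uses no randomness (theorem~\ref{thm:det}).

For points in a Euclidean space of fixed dimension, the $m$ closest pairs can be
found in time $O(N\log N+m)$~\cite{salowe,lenhof2,chan}. Those algorithms use
geometry that is absent here, and for a general distance accessed through
NNDescent we know of no earlier improvement on Eq.~\ref{eq:old}. Several of our
ingredients have precedents. Discarding nodes whose neighbor lists are not
saturated is the idea of Ref.~\cite{lenhof}. Choosing a threshold from a sample
goes back to Floyd and Rivest~\cite{floyd}, and resolving collisions by random
halving to tree protocols for shared channels~\cite{capetanakis}. Duraj \emph{et
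al.}~\cite{duraj} alternate splitting and pruning to reduce triangle listing to
per-edge triangle detection, with polylogarithmic overhead. Random subsampling
is used to isolate witnesses in Ref.~\cite{seidel}, and to retrieve close pairs
with a closest pair algorithm in Ref.~\cite{beretta}. Coloring the edges found
so far out of the way, by splitting the nodes into independent sets, is a device
from hidden graph learning~\cite{angluin}. Two-neighbor searches in overlapping
groups are used in practice to build KNN graphs~\cite{rubel}. Our main
contribution is to show that searches with constant $k$, on node sets of total
size $O(m)$, suffice for an arbitrary distance.

Section~\ref{sec:setup} states the problem and the assumptions, and shows that
the earlier algorithm can be as slow as Eq.~\ref{eq:old} allows.
Section~\ref{sec:main} presents the new algorithm and its complexity.
Sections~\ref{sec:noisy} and~\ref{sec:det} treat inexact search and the
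deterministic variant, Sec.~\ref{sec:lower} proves the lower bound, and
Sec.~\ref{sec:conclusion} concludes.

\section{Reconstruction scenario and the FindBest baseline}\label{sec:setup}

Let $\pi(\bm W)$ be an objective, such as a posterior density, on symmetric
coupling matrices indexed by $\V=\{0,\dots,N-1\}$. At the current value of
$\bm W$, define the ``distance''
\begin{equation}
  \D(i,j)=-\max_{W_{ij}}\pi(\bm W).
\end{equation}
An iteration of greedy coordinate descent (GCD) finds the $m=\kappa N$ pairs of
smallest distance, which we call the \emph{best} pairs, and optimizes their
couplings one at a time. As in Ref.~\cite{peixoto}, evaluating a distance or
updating a coupling takes time $O(1)$.

We use no property of $\D$ except symmetry. Ties are broken once and for all by
the node indices, so that the $P=\binom N2$ distances are distinct. NNDescent
only compares distances, so it can be run with this order. We assume
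$N\le m\le P/2$. For smaller $m$ one can find the $N$ best pairs and select
among them, and for larger $m$ exhaustive search takes time $O(m)$. We write
\begin{equation}
  u=N/\kappa=N^2/m,\qquad q_0=\ceil{\kappa},
\end{equation}
so that $4<u\le N$ and $q_0N\le 2m$. Arithmetic operations and random draws have
unit cost, and $\avg{\cdot}$ denotes an expectation.

For $\Ss\subseteq\V$ with $|\Ss|\ge2$, the routine
$\textsc{FindKNN}(k,\Ss)$ returns for each $i\in\Ss$ a \emph{list} of
$\min(k,|\Ss|-1)$ distinct other nodes of $\Ss$. Our assumption on its running
time is the following.
\begin{itemize}
\item[(T)] $\textsc{FindKNN}(k,\Ss)$ takes time $O(k^2|\Ss|\,\phi(|\Ss|))$.
\end{itemize}
With $\phi(x)=1+\ln x$ this is the conjecture used in Ref.~\cite{peixoto}, where
it is likewise applied to subsets of $\V$. It can be enforced by stopping
NNDescent after $O(\log|\Ss|)$ sweeps, possibly at the expense of accuracy. More
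generally, we allow any nondecreasing $\phi$ on $[1,\infty)$ with $\phi(1)=1$
and $\phi(x)/x$ nonincreasing. These conditions imply
\begin{equation}\label{eq:phi}
  \min(1,x/u)\le\frac{\phi(x)}{\phi(u)}\le\max(1,x/u).
\end{equation}
Statements about the output need an assumption on accuracy. We use one of the
following two.
\begin{itemize}
\item[(X)] The list of each $i\in\Ss$ contains its two nearest neighbors in
  $\Ss$ (the only other node, if $|\Ss|=2$).
\item[(R$_\rho$)] For each $i\in\Ss$, the list of $i$ contains its nearest
  neighbor in $\Ss$ with probability at least $\rho$, conditionally on $\Ss$ and
  on everything that preceded the call.
\end{itemize}
Both are weaker than the exact lists required by the correctness proof of the
Lenhof--Smid reduction. Under (R$_\rho$), the errors within a call may be
correlated in any way. In our algorithms $k$ is an arbitrary fixed constant,
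with $k\ge2$ in Sec.~\ref{sec:main} and $k\ge1$ afterwards. The \emph{volume} of
a run is the sum of $|\Ss|$ over its calls to \textsc{FindKNN}.

The baseline, \textsc{FindBest}~\cite{lenhof,peixoto}, starts with $\Ss=\V$. If
$|\Ss|^2\le4m$ it searches exhaustively. Otherwise it computes lists of length
$k=\ceil{4m/|\Ss|}$, marks the pairs that occur among the $2m$ best list
entries, and recurses on the nodes whose listed pairs are all marked. Thus $k$
grows as $\Ss$ shrinks, and the factor $k^2$ becomes expensive.

Ref.~\cite{peixoto} regards Eq.~\ref{eq:old} as loose, on the grounds that $\Ss$
cannot shrink by exactly one half at every level. However, a single tightly
coupled group of nodes produces the same cost in one step.

\begin{lemma}\label{lem:baseline}
Let $\kappa$ and $n$ be positive integers with $3\sqrt m\le n\le N/3$ and $N-n$
even. There is a distance for which \textsc{FindBest}, given exact lists, calls
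\textsc{FindKNN} on $n$ nodes with $k=\ceil{4m/n}$.
\end{lemma}
\begin{proof}
The conditions give $N\ge81\kappa$ and $n\ge27\kappa$. Choose a set $K$ of $n$
nodes, and a $3\kappa$-regular graph on the remaining nodes. Order the distances
in three classes: first the pairs inside $K$, then the edges of the regular
graph, then all other pairs.

The first call has $k=4\kappa$. Its lists contain $4\kappa n<2m$ entries of the
first class and $3\kappa(N-n)\ge2m$ of the second. Hence every listed pair of
the first class is marked, and no pair of the third class is. The nodes of $K$
list only pairs of the first class, while each other node lists a pair of the
third. The recursion therefore continues on $K$, and $n^2>4m$ rules out the
exhaustive search.
\end{proof}

One sweep of NNDescent in this call takes $\Omega(k^2n)=\Omega(m^2/n)$ steps.
For $n=\Theta(\sqrt m)$ this is $\Omega(\kappa^{3/2}N^{3/2})$, and the
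conjectured cost $k^2n\log n$ of the call has the order of Eq.~\ref{eq:old}. An
earlier switch to exhaustive search does not give log-linear time either: for
fixed $\kappa$ and $n=\Theta(m^{2/3})$, both options cost $\Omega(N^{4/3})$.

\section{Log-linear network reconstruction}\label{sec:main}

Our algorithm keeps $k$ constant and gives a node more searches, in smaller
sets, when it has many good candidates. It begins by choosing a threshold $r$
whose rank among the distances is of order $m$. A pair is \emph{close} if
$\D(i,j)\le r$, and its two nodes are then \emph{partners}. We denote by $g_i$
the number of partners of $i$, and by $E=\frac12\sum_ig_i$ the number of close
pairs. It remains to list the close pairs.

Let $\sigma$ be a uniformly random permutation of $\V$. A \emph{cell} of modulus
$q$ is labeled by an unordered pair $\{a,b\}$ of residues modulo $q$, with $a=b$
allowed. It contains the nodes $i$ with $\sigma(i)\equiv a$ or
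$\sigma(i)\equiv b\pmod q$. Cells with different labels are regarded as
different. The \emph{children} of a cell are the cells of modulus $2q$ whose
labels reduce to $\{a,b\}$ modulo $q$. These definitions imply:
\begin{enumerate}
\item[(a)] Each node lies in $q$ cells of modulus $q$.
\item[(b)] A cell has at most four children, and each of its nodes lies in two
  of them. A cell of modulus $2q$ has one parent.
\item[(c)] A cell has at most $2\ceil{N/q}$ nodes. This is at most $4N/q$ if
  $q\le N$, and at most $2$ if $q\ge N$.
\end{enumerate}
We run the neighbor search in every cell of modulus $q_0$. A node is
\emph{saturated} in a cell if its list there contains at least two partners.
Only saturated nodes are passed to the children, as shown in
algorithm~\ref{alg:split}.

\begin{algorithm}[H]
\caption{Find the $m$ best pairs by splitting.}\label{alg:split}
\begin{algorithmic}
\Function{Threshold}{$m,\delta$}
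  \State $t\gets\ceil{6\ln(1/\delta)}$
  \State Draw $n=\floor{tP/(2m)}$ pairs independently and uniformly
  \State \Return the $t$-th smallest of their distances, counted with multiplicity
\EndFunction
\Statex
\Function{SplitBest}{$m,\delta$}
  \State $r\gets\textsc{Threshold}(m,\delta)$; \ $\sigma\gets$ random permutation of $\V$; \ $\Hh\gets\emptyset$
  \ForAll{cells $C$ of modulus $q_0$}
    \State \textsc{Visit}($C$, nodes of $C$)
  \EndFor
  \State \Return the $m$ best pairs in $\Hh$, or all of $\Hh$ if $|\Hh|<m$
\EndFunction
\Statex
\Function{Visit}{$C,\Ss$}
  \If{$|\Ss|\ge2$}
    \State Run $\textsc{FindKNN}(k,\Ss)$ and add every listed close pair to $\Hh$
    \State $\Ss'\gets\{i\in\Ss:\text{the list of $i$ contains at least two partners of $i$}\}$
    \ForAll{children $C'$ of $C$}
      \State \textsc{Visit}($C'$, $\Ss'\cap C'$)
    \EndFor
  \EndIf
\EndFunction
\end{algorithmic}
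\end{algorithm}

By (b), each cell is visited at most once. By (c), no node is saturated once
$q\ge N$, so the recursion ends.

\begin{lemma}\label{lem:correct}
Under (X), for every $r$ and $\sigma$, the final set $\Hh$ consists of all close
pairs.
\end{lemma}
\begin{proof}
Only close pairs are added to $\Hh$. Let $\{i,j\}$ be close. For
$q=q_0,2q_0,\dots$, consider the cell labeled by the residues of $\sigma(i)$ and
$\sigma(j)$. Each of these cells is a child of the previous one. Both nodes take
part in the search in the first cell, and they pass together to the next
whenever both are saturated. Hence there is a search on a set $\Ss\ni i,j$ in
which one of them, say $i$, is not saturated.

If $i$ had two partners in $\Ss$, its two nearest neighbors in $\Ss$ would be
partners, and by (X) it would be saturated. So $j$ is its only partner in $\Ss$.
Then $j$ is its nearest neighbor in $\Ss$ and appears in its list.
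\end{proof}

\subsection{Algorithmic complexity}

We bound first the number of close pairs, and then the volume in terms of that
number.

\begin{lemma}\label{lem:threshold}
For $0<\delta\le1/2$, $\textsc{Threshold}(m,\delta)$ takes time
$O(u\log(1/\delta))$, and its output satisfies $\avg E\le2m+1$ and
$\Pr(E<m)\le\delta$.
\end{lemma}
\begin{proof}
We have $t\le n\le tu/4$, and selection takes linear time. The ranks of the
sampled pairs can be written as $\ceil{P\xi_1},\dots,\ceil{P\xi_n}$, with the
$\xi_l$ independent and uniform on $(0,1]$. Thus $E=\ceil{P\xi_{(t)}}$, where
$\xi_{(t)}$ is the $t$-th smallest of the $\xi_l$. The first bound follows from
$\avg{\xi_{(t)}}=t/(n+1)\le2m/P$.

Let $Z$ count the $\xi_l$ that are at most $m/P$. It is binomial with
$\avg Z\le t/2$, and $E<m$ implies $Z\ge t$. Therefore
\begin{equation}
  \Pr(E<m)\le2^{-t}\avg{2^Z}\le2^{-t}\ee^{t/2}\le\ee^{-t/6}\le\delta.
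\end{equation}
\end{proof}

\begin{lemma}\label{lem:volume}
Fix $r$. Whatever lists \textsc{FindKNN} returns, the expected volume of
algorithm~\ref{alg:split} is at most $q_0N+48E$.
\end{lemma}
\begin{proof}
For $q<N$, let $Z_{i,q}$ be the number of cells of modulus $q$ that contain $i$
and at least two of its partners. This quantity depends only on $r$ and
$\sigma$, and it bounds the number of cells of modulus $q$ in which $i$ is
saturated.

Condition on $\sigma(i)$. Each of the $q$ cells containing $i$ corresponds to a
fixed set of $s\le\min(N,4N/q)$ values of $\sigma$, one of which is $\sigma(i)$.
Two given partners of $i$ both fall in this cell with probability
\begin{equation}
  \frac{(s-1)(s-2)}{(N-1)(N-2)}\le\frac{s^2}{N^2}\le\frac{16}{q^2}.
\end{equation}
Summing over the $q$ cells and the $\binom{g_i}{2}$ pairs of partners, and using
$Z_{i,q}\le q$, we obtain
\begin{equation}\label{eq:key}
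  \avg{Z_{i,q}}\le\min\bigl(q,\;8g_i^2/q\bigr).
\end{equation}
Now sum over $q=q_0,2q_0,4q_0,\dots$. The terms with $q\le3g_i$ add up to at
most $6g_i$, and those with $q>3g_i$ to at most $16g_i/3$. Hence $i$ is
saturated at most $12g_i$ times on average over the whole run.

By (a) and (b), node $i$ takes part in at most $q_0$ searches of modulus $q_0$,
and in at most two further searches for each saturation. The expected volume is
therefore at most $\sum_i(q_0+24g_i)=q_0N+48E$.
\end{proof}

The decay of Eq.~\ref{eq:key} for large $q$ is the reason for requiring two
partners. If one partner sufficed for saturation, the corresponding bound would
be of order $\min(q,g_i)$, and the sum would acquire a factor $\log N$.

\begin{theorem}[Upper bound on \textsc{SplitBest}]\label{thm:main}
Assume (T), and let $0<\delta\le1/2$. For every distance $\D$:
\begin{enumerate}
\item[(i)] Regardless of the accuracy of \textsc{FindKNN},
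  $\textsc{SplitBest}(m,\delta)$ takes expected time
  $O(m\phi(u)+u\log(1/\delta))$.
\item[(ii)] Under (X), it returns the $m$ best pairs with probability at least
  $1-\delta$, and otherwise returns fewer than $m$ pairs. Repeating it with
  $\delta=1/2$ until $m$ pairs are returned always gives the $m$ best pairs, in
  expected time $O(m\phi(u))$.
\end{enumerate}
In particular, if \textsc{FindKNN} takes time $O(k^2n\log n)$ on $n$ nodes, and
$\delta=N^{-c}$ in (i) for a constant $c\ge1$, both expected times are
\begin{equation}
  O\bigl(\kappa N\log(N/\kappa)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Since $\sigma$ is independent of $r$, lemmas~\ref{lem:threshold}
and~\ref{lem:volume} bound the expected volume by $2m+48(2m+1)=O(m)$. By (c),
each searched set has at most $4N/q_0\le4u$ nodes. By (T) and Eq.~\ref{eq:phi},
the searches then cost $O(\phi(u))$ per unit of volume.

There are at most $q_0^2=O(m)$ initial visits, and at most four further visits
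per search. Scanning the lists and distributing the saturated nodes takes time
linear in the volume. We store $\Hh$ as a sequence, remove duplicates at the end
by radix sort, and apply linear-time selection. This takes time linear in $N$
plus the volume. Adding the cost of the threshold proves (i).

Under (X), lemma~\ref{lem:correct} shows that $\Hh$ consists of the $E$ best
pairs. The output is therefore correct if $E\ge m$, and has fewer than $m$ pairs
otherwise. Lemma~\ref{lem:threshold} bounds the probability of the latter. With
$\delta=1/2$, at most two independent attempts are needed on average, and each
has expected cost $O(m\phi(u))$ conditionally on the previous ones. This proves
(ii).

Finally, take $\phi(x)=1+\ln x$. The function $\kappa\ln(\ee N/\kappa)$
increases on $1\le\kappa\le N$, so $u\ln N\le N\ln N\le m\phi(u)$. Also
$\phi(u)=O(\log u)$, because $u>4$.
\end{proof}

Updating the selected couplings takes time $O(m)$. Under the conjecture, $\tau$
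iterations of GCD therefore take expected time $O(\tau\kappa N\log(N/\kappa))$.
In the regime of Ref.~\cite{peixoto}, where $\tau$ and $\kappa$ are constants,
the whole reconstruction takes expected time $O(N\log N)$, whatever the degrees
of the graph of updates.

The theorem also covers slower searches. For $\phi(x)=x^a$ with $0<a<1$ it gives
$O(\kappa^{1-a}N^{1+a})$, while the call in lemma~\ref{lem:baseline} can be
charged as much as $\Theta(m^{(3+a)/2})$. With the empirical value
$a\approx0.14$ of Ref.~\cite{dong}, the exponent of $N$ drops from $1.57$ to
$1.14$.

\section{Performance with an inexact neighbor search}\label{sec:noisy}

NNDescent misses some neighbors. In both \textsc{FindBest} and
\textsc{SplitBest}, one missed neighbor can cause a node to be discarded
together with many of its best pairs. Algorithm~\ref{alg:sample} avoids this by
pooling many independent searches before it discards a node. It works in stages,
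and the stage with parameter $q$ is designed to find the partners of the nodes
that have at most $q$ of them.

\begin{algorithm}[H]
\caption{Find the $m$ best pairs with an inexact search.}\label{alg:sample}
\begin{algorithmic}
\Function{SampleBest}{$m,\rho,\delta$}
  \State $r\gets\textsc{Threshold}(m,\delta/2)$; \ $\lambda\gets\ceil{(\ee/\rho)\ln(34/\delta)}$
  \State $\Ss\gets\V$; \ $q\gets2q_0$; \ $\Hh\gets\emptyset$
  \While{$|\Ss|>q$}
    \For{$\lambda q^2$ trials}
      \State Draw $\U\subseteq\Ss$, including each node independently with probability $1/q$
      \State If $|\U|\ge2$, run $\textsc{FindKNN}(k,\U)$ and add every listed close pair to $\Hh$
    \EndFor
    \State $\Ss\gets\{i\in\Ss:\text{$i$ belongs to at least $q/2$ pairs of $\Hh$}\}$
    \State $q\gets2q$
  \EndWhile
  \State Add to $\Hh$ all close pairs inside $\Ss$, by exhaustive search
  \State \Return the $m$ best pairs in $\Hh$, or all of $\Hh$ if $|\Hh|<m$
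\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:noisy}
Assume (T), and let $0<\rho\le1$ and $0<\delta\le1/2$. For every distance $\D$,
$\textsc{SampleBest}(m,\rho,\delta)$ takes expected time
\begin{equation}
  O\bigl(\rho^{-1}\,m\,\phi(u)\log(1/\delta)\bigr).
\end{equation}
Under (R$_\rho$), each of the $m$ best pairs is in its output with probability
at least $1-\delta$.
\end{theorem}
\begin{proof}
\emph{Running time.} Let $\Ss_q$ be the value of $\Ss$ when the loop condition
is tested with parameter $q$, including the final test. For $q>2q_0$, a node
$i\in\Ss_q$ has at least $q/4$ partners, so these values of $q$ add up to at
most $8g_i$. In every run, therefore,
\begin{equation}\label{eq:stages}
  \sum_qq|\Ss_q|\le2q_0N+16E.
\end{equation}
We keep $\Hh$ in a hash table, with a counter for each node. We draw $\U$ in
time $O(1+|\U|)$, by skipping geometrically distributed numbers of nodes. In a
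stage, $\mu=\avg{|\U|}=|\Ss_q|/q$ satisfies $1<\mu\le u$. By Eq.~\ref{eq:phi},
the expected cost of a trial is at most a constant times
\begin{equation}
  1+\phi(u)\avg{|\U|+|\U|^2/u}\le1+\phi(u)\left(\mu+\frac{\mu+\mu^2}{u}\right)
  \le4\mu\,\phi(u).
\end{equation}
A stage thus has expected cost $O(\lambda q|\Ss_q|\phi(u))$, conditionally on
the past. The exhaustive search costs $O(|\Ss_q|^2)=O(q|\Ss_q|)$ for the final
$q$. Equation~\ref{eq:stages} and lemma~\ref{lem:threshold} give the time bound.

\emph{Accuracy.} Fix $r$, and put $\eta=\exp(-\lambda\rho/\ee)\le\delta/34$.
Condition on the past at the start of a stage with parameter $q$. Let
$i\in\Ss_q$, and let $J$ be a set of partners of $i$ that are all among its $q$
nearest neighbors in $\Ss_q$. For $v\in J$, consider the event that $i,v\in\U$
and $v$ is the nearest neighbor of $i$ in $\U$. Its probability is at least
\begin{equation}
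  q^{-2}(1-1/q)^{q-1}\ge\frac{1}{\ee q^2}.
\end{equation}
These events are disjoint for different $v$. By (R$_\rho$), each trial lists a
pair $\{i,v\}$ with $v\in J$ with probability at least $\rho|J|/(\ee q^2)$,
conditionally on the earlier trials. Hence
\begin{equation}\label{eq:miss}
  \Pr\bigl(\text{the stage lists no pair $\{i,v\}$ with $v\in J$}\bigr)\le\eta^{|J|}.
\end{equation}

Now fix a close pair $\{i,j\}$. Call a stage that starts with $i,j\in\Ss_q$
\emph{crowded} if both nodes have more than $q$ partners in $\Ss_q$, and
\emph{decisive} otherwise. In a decisive stage, one of the two nodes is among
the $q$ nearest neighbors of the other. By Eq.~\ref{eq:miss} with $|J|=1$, the
probability that a first decisive stage occurs and fails to list $\{i,j\}$ is at
most $\eta$.

In a crowded stage, the $q$ nearest neighbors of $i$ are all partners. If $i$ is
discarded, at least $q/2$ of these $q$ pairs were not listed. By
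Eq.~\ref{eq:miss}, this has probability at most
\begin{equation}
  \binom{q}{q/2}\eta^{q/2}\le(4\eta)^{q/2}.
\end{equation}
The same holds for $j$. In the $\ell$-th stage we have
$q/2=q_02^{\ell-1}\ge\ell$.

If there is no decisive stage, and neither node is discarded in a crowded stage,
the exhaustive search finds the pair. Since $\eta\le1/8$, we conclude that
\begin{equation}
  \Pr\bigl(\{i,j\}\notin\Hh\bigr)\le\eta+2\sum_{\ell\ge1}(4\eta)^\ell\le17\eta\le\delta/2.
\end{equation}
With probability at least $1-\delta/2$, the threshold makes all $m$ best pairs
close. Any of them that belongs to $\Hh$ is returned, which completes the proof.
\end{proof}

For constant $\rho$ and the conjectured running time, any fixed expected recall
below one is thus achieved in expected time $O(\kappa N\log(N/\kappa))$. Taking
$\delta=N^{-c-2}$ and a union bound, the output is exactly the set of $m$ best
pairs with probability at least $1-N^{-c}$, in expected time
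$O(\kappa N\log^2N)$.

\section{A deterministic reduction}\label{sec:det}

The Lenhof--Smid reduction makes no random choices of its own. We can match this
feature at the cost of logarithmic factors. The sampled threshold is replaced by
the $m$-th best distance seen so far, and the random permutation by a coloring
that separates known partners.

\begin{theorem}\label{thm:det}
Assume (T), and that every list contains the nearest neighbor of its node. A
deterministic reduction finds the $m$ best pairs in worst-case time
$O(m\,\phi(N)\log^2N)$. With the conjectured running time this is
$O(\kappa N\log^3N)$.
\end{theorem}
\begin{proof}
\emph{Algorithm.} The searches are organized in rounds. A pair is \emph{seen}
once it has appeared in a list. Initially $\Hh=\emptyset$ and $r=\infty$. After
each round, $\Hh$ becomes the set of the $m$ best pairs seen so far, or all of
them if there are fewer. If $|\Hh|=m$, then $r$ becomes the largest distance in
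$\Hh$. Thus $r$ never increases, it is never below the $m$-th smallest of all
distances, and each seen pair at distance at most $r$ belongs to $\Hh$.

Let $L=\ceil{\log_2N}$. A \emph{$p$-group} consists of all nodes $i$ with a
given value of $\floor{i/2^p}$. We run phases $p=1,\dots,L$, and maintain the
following invariant.
\begin{itemize}
\item[(I$_p$)] At the end of phase $p$, every pair inside a $p$-group at
  distance at most $r$ has been seen.
\end{itemize}
The statement (I$_0$) is vacuous, and (I$_L$) implies that $\Hh$ is the set of
$m$ best pairs.

At the start of phase $p$, color the nodes of the graph $(\V,\Hh)$ greedily with
positive integers $c_i\le1+\deg_{\Hh}(i)$, so that adjacent nodes have different
colors. Then $\sum_ic_i\le N+2m\le3m$. Encode $c_i$ by a word $w_i$, consisting
of $b=\floor{\log_2c_i}$ written with $\ceil{\log_2(L+1)}$ bits, followed by the
$b$ lowest bits of $c_i$. This code for the colors is prefix-free, and
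\begin{equation}\label{eq:code}
  \sum_i2^{|w_i|}\le2(L+1)\sum_ic_i\le6(L+1)m.
\end{equation}
The \emph{key} of $i$ is $w_i$ followed by the $L$ bits of $i$, padded with
zeros to a common length $\Lambda=O(L)$. Different nodes have different keys.

The phase has rounds $\ell=0,\dots,\Lambda$. Each round has a collection of
\emph{tasks} $(X,Y)$, where the \emph{sides} $X$ and $Y$ are disjoint node sets.
Tasks with an empty side are dropped. In round $0$ there is one task for each
$p$-group, whose sides are its two $(p-1)$-groups. In round $\ell$ we run
$\textsc{FindKNN}(k,X\cup Y)$ for every task, and then update $\Hh$ and $r$. If
$\ell<\Lambda$, we \emph{retain} in each task the nodes whose list contains a
node at distance at most the updated $r$. We split the retained part of each
side according to bit $\ell+1$ of the keys. The four combinations of a part of
$X$ with a part of $Y$ are tasks of the next round.

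By induction, three facts hold in round $\ell$. The nodes of a side share their
$(p-1)$-group and the first $\ell$ bits of their keys. A node belongs to at most
$2^\ell$ tasks. Two nodes are on opposite sides of at most one task.

\emph{Correctness.} Let $i$ and $j$ lie in one $p$-group, with $\D(i,j)\le r$ at
the end of phase $p$, and hence at all earlier times. If they lie in one
$(p-1)$-group, the pair has been seen by (I$_{p-1}$). Otherwise they are on
opposite sides of a task in round $0$. Whenever they share a task, both have a
nearest neighbor at distance at most $r$, so both are retained. They therefore
remain on opposite sides of a task until round $\Lambda$, where the sides are
single nodes and the pair is seen. This proves (I$_p$).

\emph{Running time.} We count the retentions in phase $p$. Node $i$ is retained
fewer than $2^{|w_i|}$ times in the rounds $\ell<|w_i|$. By Eq.~\ref{eq:code},
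there are $O(mL)$ retentions of this kind.

Suppose that $i$ is retained in a round $\ell\ge|w_i|$, because it lists a node
$j$ with $\D(i,j)\le r$. If $j$ were on the same side as $i$, its key would
begin with $w_i$, and so $c_j=c_i$. But the two nodes would also share a
$(p-1)$-group, so by (I$_{p-1}$) the pair belonged to $\Hh$ when the colors were
chosen. This is a contradiction. Hence $j$ is on the opposite side. The pair
$\{i,j\}$ belongs to the updated $\Hh$, and it accounts for at most two
retentions of this kind in the round. There are thus at most $2m$ per round, and
$O(mL)$ in the phase.

Round $0$ has volume at most $N$, and each retention adds at most two to the
volume of the next round. The total volume of the $L$ phases is therefore
$O(mL^2)$, and the searches take time $O(mL^2\phi(N))$. With radix sort and
linear-time selection, the remaining work in each of the $O(L^2)$ rounds is
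linear in $m$ plus the volume of the round.
\end{proof}

\section{Optimality}\label{sec:lower}

Consider any adaptive, randomized algorithm that learns about $\D$ only by
evaluating single distances, at cost $1$, and by calling
$\textsc{FindKNN}(k,\Ss)$ for this same distance, with any $k$ and $\Ss$. We
charge a call $k|\Ss|\phi(|\Ss|)$, which is at most what (T) allows. Writing a
pair to the output costs $1$, and all other computation is free.

\begin{theorem}[Lower bound]\label{thm:lower}
Let the distances be independent and uniform on $[0,1]$, and let $0\le\rho\le1$.
Suppose that each call independently returns the exact lists with probability
$\rho$, and otherwise returns lists that depend only on $k$ and $\Ss$. If an
algorithm outputs at most $m$ pairs, and on average these include at least $m/2$
of the $m$ best pairs, then its expected cost is
\begin{equation}
  \Omega\bigl(\min\{N^2,\;\rho^{-1}m\,\phi(u)\}\bigr),
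\end{equation}
with an absolute implied constant and the convention $0^{-1}=\infty$.
\end{theorem}
\begin{proof}
We tell the algorithm, free of charge, whether each call succeeded and, if it
did, the distances of the listed pairs. We also make it evaluate each pair that
it outputs, which at most doubles its cost. A pair is \emph{revealed} once the
algorithm has been given its distance.

Put $\theta=\min(1,8m/P)\le32/u$, and call a pair \emph{light} if its distance
is at most $\theta$. If $\theta=1$, all pairs are light. Otherwise their number
is binomial with mean $8m$, and by Chebyshev's inequality it is below $m$ with
probability at most $8m/(7m)^2<1/6$. When there are at least $m$ light pairs,
all $m$ best pairs are light. The algorithm therefore reveals at least
$m/2-m/6=m/3$ light pairs on average.

A successful call specifies the listed distances, and says that each unlisted
pair of $\Ss$ exceeds the largest listed distance at either endpoint. It gives
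no other information. Conditionally on the history, the unrevealed distances are
thus independent, each uniform on some interval $(x,1]$. In particular, each
unrevealed pair is light with conditional probability at most $\theta$.

It follows that an evaluation reveals at most $32/u$ new light pairs in
conditional expectation. For a call on $s$ nodes, the corresponding number is at
most
\begin{equation}
  \rho\min\bigl(ks,\;\theta s^2/2\bigr)\le16\rho\,ks\min(1,s/u)
  \le\frac{16\rho}{\phi(u)}\,ks\,\phi(s),
\end{equation}
by Eq.~\ref{eq:phi}. So each step reveals, in conditional expectation, at most
$\gamma=\max\{32/u,16\rho/\phi(u)\}$ new light pairs per unit of cost. Summing
over the steps, the expected cost is at least
\begin{equation}
  \frac{m}{3\gamma}=\min\left\{\frac{N^2}{96},\;\frac{m\,\phi(u)}{48\rho}\right\},
\end{equation}
where we used $mu=N^2$.
\end{proof}

For $\rho=1$ the bound is $\Omega(m\phi(u))$, since $\phi(u)\le u$. Hence
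theorem~\ref{thm:main} is optimal in this model for every admissible $\phi$. At
the conjectured cost of NNDescent, the complexity is
$\Theta(\kappa N\log(N/\kappa))$. For fixed $\delta$, the better of
theorem~\ref{thm:noisy} and exhaustive search is also optimal in its dependence
on $\rho$. The case $\rho=0$ shows that distance evaluations alone require
quadratic time. Some assumption on the accuracy of the search, or on the
distance itself, is therefore necessary.

\section{Conclusion}\label{sec:conclusion}

For fixed $\kappa$, the $\kappa N$ best edge candidates can be found within a
constant factor of the time allowed for one neighbor search with constant $k$.
Under the conjecture of Ref.~\cite{peixoto}, this lowers the general bound for a
GCD iteration from $O(\kappa^{3/2}N^{3/2}\log N)$ to an expected
$O(\kappa N\log(N/\kappa))$. The bound does not depend on the degrees of the
graph of updates, and no black-box reduction can improve on it.

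The results concern the reduction. We have not proved that NNDescent satisfies
(T) together with (X) or (R$_\rho$) for any particular model, and
theorem~\ref{thm:lower} shows that no log-linear routine based on distance
evaluations has constant recall on all inputs. Like Ref.~\cite{peixoto}, we do
not bound the number of GCD iterations. We have also run no experiments, so the
recall of NNDescent on the random subsets used here remains to be measured. On
the theoretical side, it is open whether a deterministic reduction can achieve
volume $O(m)$.

\end{document}
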